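# The Template of Translated Images can be Estimated without Knowing the Law of the Noise: an Unbiased Fréchet Mean for Independent Pixels of Equal Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When noisy images are known only up to translation, their Fréchet mean for the quotient distance is in general not the template. We ask whether the template can be recovered at all when the law of the noise is unknown. We assume that the pixels of the noise are independent and centred, with a common finite variance; their laws may differ. For every discrete torus we give an explicit distance on the quotient space whose Fréchet mean is exactly the template, for every template and every such noise. With at least three pixels per side, we show that some templates cannot be identified if the variances may differ, and that every continuous distance which grows subquadratically in each pixel has a bias. Our distance grows at most quadratically. With two pixels per side, equal variances are not needed.

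## Introduction

A template is commonly estimated by registering the observed images and averaging them, that is, by minimising a variance in the space of orbits of a deformation group. Allassonnière, Devilliers and Pennec [2] studied this procedure for translations, with a noise of general distribution. They proved that it misses any template with trivial isotropy group as soon as the support of the noise density is large enough. Their result does not say whether the estimator is at fault, or whether the template is lost when one passes to the quotient.

We work in their setting. Let $\mathbb T=(\mathbb Z/N\mathbb Z)^D$, with $N\ge2$ and $D\geq 1$, be a torus of $n=N^D$ pixels. It acts on $\mathbb R^{\mathbb T}$ by $(\tau\cdot y)(x)=y(x+\tau)$. We write $y_x$ or $y(x)$ for the value at the pixel $x$, $\delta_x$ for the indicator of $x$, and $[y]$ for the orbit of $y$. The quotient distance is
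$$\rho([y],[z])=\min_{\tau\in\mathbb T}\|\tau\cdot y-z\|.$$
The model is $Y=t+\epsilon$, where $t$ is the template, and only $[Y]$ is observed. We call $\epsilon$ a *white noise* if
$$\text{the variables }\epsilon_x\text{ are independent and centred, with the same finite variance.}\tag{1}$$
The variance is unknown. The laws of the $\epsilon_x$ are also unknown, and they need not be equal or symmetric.

Let $d$ be a distance on the quotient with $\mathbb E\,d([0],[Y])<\infty$. The Fréchet means of $[Y]$ for $d$ are the minimisers of
$$F_d([\mu])=\mathbb E\big(d([\mu],[Y])^2-d([0],[Y])^2\big).\tag{2}$$
The subtraction is a standard way of saving moments [17], and does not change the minimisers when the variance is finite. As in [2], a *bias* means that $[t]$ is not a minimiser. Our question is the following: does the law of $[Y]$ determine $[t]$ under the sole assumption (1), and if so, is $[t]$ the Fréchet mean for one fixed distance?

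We prove that both answers are positive, for all templates, including those with a non-trivial isotropy group (Theorems 1 and 2). Without equality of the variances, all templates remain identifiable if and only if $N=2$ (Theorem 3). For $N\ge3$, no continuous distance of subquadratic growth in each pixel is unbiased for all templates and all white noises (Theorem 4).

Several works have followed [2]. Devilliers et al. [8,9] extended the inconsistency to Hilbert spaces and showed that the bias is asymptotically linear in the noise level. Miolane, Holmes and Pennec [14] expanded the bias for Gaussian noise and proposed bootstrap corrections. Consistent estimators are known when the family of noise laws is specified. They use the likelihood [1] or, in multi-reference alignment, invariant polynomials corrected for Gaussian noise [5,6,15]. The moment approach has recently been extended to exponential families [4]. General results on mixtures of product measures [3] need no parametric family, but they identify the whole mixture under rank or genericity conditions. Under (1) the mixture is not always identifiable (Remark 1).

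Our distance comes from an embedding in a Euclidean space, so its Fréchet mean is an extrinsic mean in the sense of [7]. That such a mean can be consistent is known for planar shapes with isotropic errors [12]. Here the noise has no rotational symmetry and only two moments. This leads us to separate orbits by polynomials which are harmonic and have degree at most two *in each variable*. The classical bounds for separating invariants, such as [10], concern the total degree and give neither property. This separation theorem is the main step of the article, and we have not found it in the literature.

Section 1 proves the separation theorem. Section 2 builds the distance and studies the empirical Fréchet mean. Section 3 examines the equality of the variances and the growth of the distance. Section 4 illustrates the results with two and three pixels.

## 1 Identifiability of the template for any discrete torus

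We first describe polynomials whose expectation is not affected by a white noise. We then show that they locate each level set of the template up to a translation. A counting lemma finally allows us to put the level sets together. The proof is an induction over subgroups, so in this section $\mathbb T$ is any finite abelian group, of order $n$.

### 1.1 Polynomials whose Expectation Ignores the Noise

Let $\mathcal P$ be the space of real polynomials on $\mathbb R^{\mathbb T}$ of degree at most two in each variable, and let
$$\mathcal H=\{h\in\mathcal P:\ \Delta h=0\},\qquad \Delta=\sum_{x\in\mathbb T}\partial_x^2,$$
where $\partial_x$ is the derivative with respect to $y_x$. The space $\mathcal H$ contains the space $\mathcal M$ of polynomials of degree at most one in each variable. It contains $(y_a-c)^2-y_b^2$ for $a\ne b$ and $c\in\mathbb R$. It also contains any product of its elements which involve disjoint sets of variables. Both $\mathcal H$ and $\mathcal M$ are stable under permuting the variables and under adding a constant to them. We denote the sum over the group by
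$$Rh(y)=\sum_{\tau\in\mathbb T}h(\tau\cdot y).$$
It depends only on $[y]$.

**Lemma 1.** *If $\epsilon$ is a white noise and $h\in\mathcal H$, then $h(t+\epsilon)$ is integrable and $\mathbb E\,h(t+\epsilon)=h(t)$. For $h\in\mathcal M$, it suffices that the $\epsilon_x$ be independent, integrable and centred.*

*Proof.* Let $\sigma^2$ be the common variance. A polynomial $f$ of degree at most two in one variable satisfies
$$\mathbb E f(t_x+\epsilon_x)=f(t_x)+\tfrac{\sigma^2}{2}f''(t_x)=(e^{\sigma^2\partial_x^2/2}f)(t_x).$$
By independence, each monomial of $\mathcal P$ is integrable and its expectation factorises. Hence $\mathbb E\,h(t+\epsilon)=(e^{\sigma^2\Delta/2}h)(t)$ for $h\in\mathcal P$, and this equals $h(t)$ when $\Delta h=0$. The statement about $\mathcal M$ follows from the same factorisation. □

Thus the law of $[Y]$ determines $Rh(t)$ for every $h\in\mathcal H$. We must show that these numbers determine $[t]$.

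### 1.2 Study of the Level Sets

**Lemma 2.** *Suppose that $Rh(p)=Rh(q)$ for all $h\in\mathcal M$. Then $p$ and $q$ take the same values with the same multiplicities, and each level set $\{q=c\}$ is a translate of $\{p=c\}$.*

*Proof.* The elementary symmetric polynomials belong to $\mathcal M$, which gives the first claim. Let $L=\{p=c\}$ and $h(y)=\prod_{x\notin L}(y_x-c)$. If $y$ is a rearrangement of $p$, then $h(y)=h(p)\ne0$ when $\{y=c\}=L$, and $h(y)=0$ otherwise. So $Rh(q)=Rh(p)\neq0$, and $\{\tau\cdot q=c\}=L$ for some $\tau$. □

The translation given by Lemma 2 may depend on $c$. To go further, we use one level set as a marker.

Let $p,q$ be as in Lemma 2 and non-constant, and choose one of their values. We subtract this value from both images and translate $q$. Then $p$ and $q$ vanish on exactly the same set $L$, with $\emptyset\ne L\ne\mathbb T$. We put
$$K=\{\tau:\ L+\tau=L\},\qquad k=|K|,\qquad P_A(y)=\prod_{x\notin L\cup A}y_x\quad\text{for }A\subset\mathbb T\setminus L.$$
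The stabiliser $K$ is a proper subgroup and $L$ is a union of its cosets, so $k\le|L|$. The zero set of $\tau\cdot p$ and of $\tau\cdot q$ is $L-\tau$. Consequently:
$$\text{if }\tau\notin K,\text{ then }\tau\cdot p\text{ and }\tau\cdot q\text{ vanish on a coset of }K\text{ disjoint from }L.\tag{3}$$
In particular, if $A$ contains no coset of $K$, then $P_A(\tau\cdot p)=P_A(\tau\cdot q)=0$ for all $\tau\notin K$.

When $k=1$ we need a more precise computation. Fix $a\notin L$ and let
$$S=\{\tau:\ L-\tau\subset L\cup\{a\}\}.$$
For $\tau\in S$, let $b_\tau$ be the only point of $L\cup\{a\}$ outside $L-\tau$. We have $0\in S$ and $b_0=a$, and the points $b_\tau$ are distinct because $k=1$. Set
$$u_\tau=p(b_\tau+\tau),\qquad v_\tau=q(b_\tau+\tau).$$
These numbers are non-zero. Let $\Pi$ be the product of the non-zero entries of $p$, which is also that of $q$. Then $P_{\{a\}}(\tau\cdot p)$ equals $\Pi/u_\tau$ for $\tau\in S$ and $0$ otherwise, and likewise for $q$. Since $P_{\{a\}}\in\mathcal M$, we obtain
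$$\sum_{\tau\in S}\frac1{u_\tau}=\sum_{\tau\in S}\frac1{v_\tau}.\tag{4}$$

### 1.3 Counting the Pixels where Translates Disagree

We use two classical results.

- *Kneser's theorem* [18, Theorem 5.5]: if $X,T\subset\mathbb T$ are non-empty and $H$ is the stabiliser of $X+T$, then $|X+T|\ge|X+H|+|T+H|-|H|$.
- *Hall's theorem* [11]: a finite family of finite sets has distinct representatives if, for every $j$, the union of any $j$ of the sets has at least $j$ elements.

Counting the coordinates on which a subfamily is not constant is an idea that also appears in the uniqueness theory of tensor decompositions [13].

**Lemma 3.** *Let $w_1,\dots,w_j$ be distinct translates of an image $q$, with $j\ge2$. There are at least $j$ pixels $x$ at which $w_1(x),\dots,w_j(x)$ are not all equal.*

*Proof.* Write these translates as $\tau\cdot q$ for $\tau\in T$, with $|T|=j$. Let $X_c$ be the set of pixels $x$ such that $q$ equals $c$ on all of $x+T$. Let $X=\bigcup_cX_c$ and $L_c=\{q=c\}$.

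Suppose that $n-|X|<j$. Then $X$ meets $z-T$ for every $z$, so $X+T=\mathbb T$. Since $X_c+T\subset L_c$ and the $L_c$ are disjoint, we have $X_c+T=L_c$ for every value $c$ of $q$. Moreover
$$n-|X|=\sum_c\big(|L_c|-|X_c|\big),\tag{5}$$
and each term is non-negative.

There exist $\tau,\tau'\in T$ and a pixel $x$ with $q(x+\tau)\ne q(x+\tau')$. Let $c$ be either of these two values, and let $H$ be the stabiliser of $L_c$. Then $\tau-\tau'\notin H$, so $T+H$ contains at least two cosets of $H$. Kneser's theorem gives
$$|L_c|-|X_c|\ge|T+H|-|H|\ge\tfrac12|T+H|\ge j/2 .$$
Two terms of (5) are therefore at least $j/2$, which contradicts $n-|X|<j$. □

### 1.4 The Law of $[Y]$ Determines the Orbit of the Template

Suppose that $Rh(p)=Rh(q)$ for all $h\in\mathcal H$. We prove that $[p]=[q]$ by induction on $n$. Lemma 2 settles the case of constant images, which includes $n=1$. Otherwise we apply the normalisation of Section 1.2 to the *smallest* value. Then $p$ and $q$ vanish on $L$ and are positive elsewhere.

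**The case $k=1$.** Fix $a\notin L$. For $\tau\in S\setminus\{0\}$, the polynomial
$$h(y)=(y_a^2-y_{b_\tau}^2)\,P_{\{a\}}(y)$$
belongs to $\mathcal H$. For $\tau'\in S$, the only pixel of $L\cup\{a\}$ where $\tau'\cdot p$ is non-zero is $b_{\tau'}$. So only the translations $0$ and $\tau$ contribute to $Rh(p)$, and the same holds for $q$:
$$Rh(p)=\Pi\,(u_0-u_\tau),\qquad Rh(q)=\Pi\,(v_0-v_\tau).$$
Hence $v_\tau-u_\tau$ does not depend on $\tau\in S$. All the $u_\tau$ and $v_\tau$ are positive, so (4) forces this common difference to be zero. In particular $p(a)=u_0=v_0=q(a)$. As $a$ was arbitrary, $p=q$.

**The case $k\ge2$.** Suppose that $[p]\ne[q]$. Let $W=\{\kappa\cdot q:\kappa\in K\}$, and for $w\in W$ let
$$\Omega_w=\{x:\ w(x)\ne p(x)\}.\tag{6}$$
Each $\Omega_w$ is a non-empty subset of $\mathbb T\setminus L$. At a pixel where several elements of $W$ disagree, one of them differs from $p$. By Lemma 3, any $j$ of the sets $\Omega_w$ therefore cover at least $j$ pixels. Hall's theorem provides distinct pixels $a_w\in\Omega_w$. Let $A$ be the set of these pixels, so that $|A|\le k\le|L|$. There are two possibilities.

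*(a) The pixels can be chosen so that $A$ is not a coset of $K$.* Then $A$ contains no coset. Choose distinct pixels $b_w\in L$ for $w\in W$, and set
$$h(y)=P_A(y)\prod_{w\in W}\Big(\big(y_{a_w}-w(a_w)\big)^2-y_{b_w}^2\Big).$$
The factors involve disjoint sets of variables, so $h\in\mathcal H$. By (3), only the translations $\kappa\in K$ contribute to $Rh(p)$ and $Rh(q)$. For these translations the variables $y_{b_w}$ vanish, and $h$ is a positive number times a product of squares. Thus $h(\kappa\cdot p)\ge0$, and $h(p)>0$ because $a_w\in\Omega_w$. On the other hand $h(\kappa\cdot q)=0$, because the factor indexed by $w=\kappa\cdot q$ vanishes. We get $Rh(p)>0=Rh(q)$, a contradiction.

*(b) Every choice gives a coset.* Fix one choice. If some $\Omega_w$ had a point outside $A$, we could move $a_w$ to it. The new set would meet both $A$ and its complement, since $k\ge2$, so it would not be a coset. Hence every $\kappa\cdot q$ coincides with $p$ outside $A$. The complement of $A$ is stable under $K$, so
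$$\kappa\cdot p=\kappa\cdot q=p\quad\text{outside }A,\quad\text{for all }\kappa\in K.\tag{7}$$
Since $[p]\ne[q]$, the restrictions of $p$ and $q$ to $A$ are not in the same $K$-orbit. We identify the coset $A$ with the smaller group $K$. The induction hypothesis gives $g\in\mathcal H$, depending only on the pixels of $A$, such that
$$\sum_{\kappa\in K}g(\kappa\cdot p)\ne\sum_{\kappa\in K}g(\kappa\cdot q).$$
After subtracting a constant, we may assume that $g(0)=0$. Let $h=P_A\,g\in\mathcal H$. For $\tau\notin K$, the coset given by (3) is either $A$, in which case $g$ vanishes, or disjoint from $A$, in which case $P_A$ vanishes. With (7) this gives
$$Rh(p)-Rh(q)=P_A(p)\sum_{\kappa\in K}\big(g(\kappa\cdot p)-g(\kappa\cdot q)\big)\ne0,$$
again a contradiction.

The induction is complete. Together with Lemma 1, it yields our first result.

**Theorem 1.** *Let $\mathbb T$ be a finite abelian group and $p,q\in\mathbb R^{\mathbb T}$. If $Rh(p)=Rh(q)$ for all $h\in\mathcal H$, then $[p]=[q]$.*

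*Consequently, let $\epsilon$ and $\epsilon'$ be white noises in the sense of (1), possibly of different variances. If $[t+\epsilon]$ and $[t'+\epsilon']$ have the same law, then $[t]=[t']$.*

## 2 A distance whose Fréchet mean has no bias

We now turn Theorem 1 into a distance and give a closed formula for it. We then compute its Fréchet mean and study the empirical version.

### 2.1 Construction and Computation of the Distance

We give $\mathcal P$ the inner product for which the monomials are orthonormal. Let $h_1,\dots,h_r$ be an orthonormal basis of $\mathcal H$ made of homogeneous polynomials, and define
$$\Phi=(Rh_1,\dots,Rh_r),\qquad d([y],[z])=\|\Phi(y)-\Phi(z)\|.\tag{8}$$
By Theorem 1, $d$ is a distance. The elementary symmetric polynomials $e_j$ are linear functions of $\Phi$, and $\|y\|^2=e_1^2-2e_2$, so $\Phi$ is proper. It therefore induces a homeomorphism from the quotient onto a closed subset of $\mathbb R^r$. In particular $d$ and $\rho$ define the same topology.

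Although $r\ge2^n$, the distance can be evaluated without a basis. The proof uses the classical action of $\mathfrak{sl}_2$ on a tensor product, as in [16].

**Lemma 4.** *The elements of $\mathcal H$ have total degree at most $n$. If $\omega$ is the uniform probability on the sphere $|\alpha|^2+|\beta|^2=1$ of $\mathbb C^2$, then*
$$\langle\Phi(y),\Phi(z)\rangle=n\sum_{\tau\in\mathbb T}\sum_{l=0}^n(l+1)\int\bar\alpha^{\,l}\prod_{x\in\mathbb T}\Big(\alpha+y_xz_{x+\tau}+\beta y_x^2-\bar\beta z_{x+\tau}^2+\bar\alpha y_x^2z_{x+\tau}^2\Big)\,d\omega.\tag{9}$$

*Proof.* Identify the sphere with $SU(2)$, and let it act in each variable by
$$1\mapsto\alpha+\beta y_x^2,\qquad y_x\mapsto y_x,\qquad y_x^2\mapsto-\bar\beta+\bar\alpha y_x^2 .$$
The tensor product of these actions is a unitary representation $\pi$ on $\mathcal P\otimes\mathbb C$. Its raising operator is $\Delta/2$, and a monomial of degree $j$ has weight $n-j$. The harmonic elements of degree $j$ are thus the highest weight vectors of weight $n-j$. Highest weights are non-negative, so $j\le n$.

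In the irreducible representation of dimension $l+1$, the diagonal matrix coefficient of a unit highest weight vector is $\alpha^l$. By Schur orthogonality, $(l+1)\int\bar\alpha^{\,l}\pi\,d\omega$ is the orthogonal projection onto the highest weight vectors of weight $l$. Summing over $l$ gives the projection onto $\mathcal H\otimes\mathbb C$. Written in the basis of monomials, this reads
$$\sum_ih_i(y)h_i(z)=\sum_{l=0}^n(l+1)\int\bar\alpha^{\,l}\prod_x\big(\alpha+y_xz_x+\beta y_x^2-\bar\beta z_x^2+\bar\alpha y_x^2z_x^2\big)\,d\omega .$$
Summing over the translates of $y$ and of $z$ gives (9). □

The integrand in (9) is a polynomial of degree at most $2n$ in $\alpha,\bar\alpha,\beta,\bar\beta$. The integral of $|\alpha|^{2i}|\beta|^{2j}$ is $i!\,j!/(i+j+1)!$, and the other monomials have integral zero. So $d^2$ can be evaluated with a number of arithmetic operations polynomial in $n$.

### 2.2 The Fréchet Mean and its Empirical Version

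By Lemma 1, $\Phi(Y)$ is integrable and $\mathbb E\,\Phi(Y)=\Phi(t)$. Expanding the squares in (2) gives
$$F_d([\mu])=d([\mu],[t])^2-d([0],[t])^2,$$
whose only minimiser is $[t]$.

Given observations $Y_1,\dots,Y_m$, let $\bar\Phi$ be the average of the $\Phi(Y_i)$. An orbit $[\hat\mu_m]$ minimises $\sum_id([\mu],[Y_i])^2$ exactly when $\Phi(\hat\mu_m)$ is a nearest point to $\bar\Phi$ in the closed set $\Phi(\mathbb R^{\mathbb T})$. Such an orbit exists, and
$$d([\hat\mu_m],[t])\le2\,\|\bar\Phi-\Phi(t)\|.\tag{10}$$
For independent copies of $Y$, the right-hand side tends to zero almost surely by the law of large numbers.

We can also bound the number of observations needed when the noise is large. Let $Y_i=t+\epsilon_i$, where the $\epsilon_i$ are independent white noises whose laws and variances may depend on $i$. Suppose that we know a number $s$ such that
$$s\ge1,\qquad |t(x)|\le s,\qquad\mathbb E\,\epsilon_i(x)^4\le s^4\qquad\text{for all }i,x.\tag{11}$$
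Let $[\hat\mu_{m,s}]$ minimise $\sum_id([\mu/s],[Y_i/s])^2$. The polynomial $\|\Phi\|^2$ has degree at most four in each variable. By independence, $\mathbb E\|\Phi(Y_i/s)\|^2\le C$, where $C$ depends only on $\mathbb T$. Let $\Phi_{\le j}$ collect the coordinates of $\Phi$ of degree at most $j$. Applying (10) to the rescaled data and using homogeneity, we get
$$\mathbb E\,\|\Phi_{\le j}(\hat\mu_{m,s})-\Phi_{\le j}(t)\|^2\le\frac{4C\,s^{2j}}m .\tag{12}$$
For $j=n$, the left-hand side is $\mathbb E\,d([\hat\mu_{m,s}],[t])^2$, by Lemma 4.

For most templates $j=3$ is enough, because $\Phi_{\le3}$ determines all invariant polynomials of degree at most three. Indeed, it gives $Rh$ for the square-free monomials $h$ of these degrees, and it gives $\sum y_x^2$ and $\sum y_x^3$ by Newton's identities. There remain the sums $c_a=\sum_xy_xy_{x+a}^2$ for $a\ne0$. They are determined by
$$c_a-c_b=R\big(y_0(y_a^2-y_b^2)\big),\qquad\sum_{a\ne0}c_a=\sum_xy_x\sum_xy_x^2-\sum_xy_x^3 .$$
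Suppose now that the discrete Fourier transform $\hat t$ vanishes nowhere, and that $\Phi_{\le3}(q)=\Phi_{\le3}(t)$. We use the usual bispectrum argument [6]. The images $q$ and $t$ have the same power spectrum and the same bispectrum, so $\hat q/\hat t$ is a character of the dual group, and $[q]=[t]$. Since $\Phi_{\le3}$ is proper, $\Phi_{\le3}(\mu)\to\Phi_{\le3}(t)$ then implies $[\mu]\to[t]$. We summarise these facts.

**Theorem 2.** *The distance $d$ of (8) depends only on $\mathbb T$ and defines the quotient topology. For every template $t\in\mathbb R^{\mathbb T}$:*

1. *For every white noise $\epsilon$ in the sense of (1), $[t]$ is the unique Fréchet mean of $[t+\epsilon]$ for $d$.*
2. *The empirical Fréchet means for $d$ of independent copies of $[t+\epsilon]$ converge almost surely to $[t]$.*
3. *Assume (11), and allow $s$ and the noise laws to vary with $m$. Then $\rho([\hat\mu_{m,s}],[t])\to0$ in probability if $m/s^{2n}\to\infty$. If $\hat t$ vanishes nowhere, $m/s^6\to\infty$ suffices.*

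For $D=1$ and $N\ge3$, the exponent $6$ is already necessary for generic templates when the noise is Gaussian with known variance [15]. Ignoring the law of the noise does not increase it.

## 3 Role of the equal variances and of the quadratic growth

We first build two templates which cannot be distinguished when the variances may differ and $N\ge3$. We then show that no such pair exists for $N=2$. Finally, the same two templates give a lower bound on the growth of an unbiased distance.

### 3.1 Two Templates with the Same Observations

Assume $N\ge3$. Let $e=(1,0,\dots,0)\in\mathbb T$ and
$$t=\tfrac13\delta_0+\tfrac23\delta_e,\qquad t'=\tfrac23\delta_0+\tfrac13\delta_e.\tag{13}$$
Both templates have a trivial isotropy group, and $[t]\ne[t']$ because $e\ne-e$. Let $B$ and $B'$ have independent Bernoulli pixels, with means $t$ and $t'$. Each of $[B]$ and $[B']$ equals $[0]$, $[\delta_0]$ or $[\delta_0+\delta_e]$, with probabilities $2/9$, $5/9$ and $2/9$.

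Let $\eta$ have independent, identically distributed and centred pixels, and be independent of $B$ and $B'$. Its law is invariant under translations, so
$$[B+\eta]\ \text{ and }\ [B'+\eta]\ \text{ have the same law.}\tag{14}$$
The noises $B+\eta-t$ and $B'+\eta-t'$ have independent centred pixels. If the $\eta_x$ are uniform on $[-1,1]$, these noises have compactly supported densities.

*Remark 1.* Let $\gamma_0\ne\gamma_1$ be centred laws with the same finite variance. Given $B$, draw the $\epsilon_x$ independently with laws $\gamma_{B(x)}$, and define $\epsilon'$ from $B'$ in the same way. These are two white noises with the same law in the quotient, and their laws are not translates of each other. So Theorem 1 identifies the template even in cases where the law of the noise cannot be identified.

### 3.2 Tori with Two Pixels per Side

Assume $N=2$, and suppose that $Rh(p)=Rh(q)$ for all $h\in\mathcal M$. We show that $[p]=[q]$. By Lemma 2 we may assume that the images are not constant. We apply the normalisation of Section 1.2 to a value whose level set has a stabiliser of the *smallest order* $k$.

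**The case $k=1$.** Fix $a\notin L$. For $\tau\in S\setminus\{0\}$, the symmetric difference of $L$ and $L-\tau$ is $\{a,b_\tau\}$. It is stable under $\tau$ because $2\tau=0$, so $b_\tau+\tau=a$. Equation (4) becomes $|S|/p(a)=|S|/q(a)$. Hence $p=q$.

**The case $k\ge2$.** Suppose that $[p]\ne[q]$. Let
$$W=\{\kappa\cdot p,\ \kappa\cdot q:\ \kappa\in K\}\setminus\{p\},$$
so that $|W|\le2k-1$, and define $\Omega_w\subset\mathbb T\setminus L$ by (6).

The set $\Omega_w$ is the disjoint union of the sets $\{p=c\}\setminus\{w=c\}$. At least two of these are non-empty, since $w$ is a rearrangement of $p$ different from $p$. By Lemma 2, each is a union of cosets of the stabiliser of $\{p=c\}$. Thus $|\Omega_w|\ge2k$. If equality holds, then $p$ takes exactly two values on $\Omega_w$ and $w$ exchanges them, so $\Omega_w$ determines $w$.

We claim that there are distinct pixels $a_w\in\Omega_w$ whose set $A$ contains no coset of $K$. Choose them one at a time. After $j$ choices, a pixel is forbidden if it is already chosen or would complete a coset. There are at most $j+j/(k-1)$ forbidden pixels. This bound is less than $2k$ for $j<2k-2$, and equals $2k$ for $j=2k-2$.

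The procedure can therefore fail only if $|W|=2k-1$, and only at the last element $w$. In that event $\Omega_w$ is exactly the forbidden set, so it has $2k$ elements and contains the first chosen pixel. If the procedure failed for every ordering of $W$ and every first pixel, all the $\Omega_w$ would be the same set of size $2k$. Then $|W|=1$, contradicting $|W|=2k-1\geq3$. This proves the claim.

Now let
$$h(y)=P_A(y)\prod_{w\in W}\big(y_{a_w}-w(a_w)\big)\in\mathcal M .$$
By (3) and the choice of the $a_w$, this polynomial is non-zero at $p$ and vanishes at every other point of $[p]\cup[q]$. So $Rh(p)\ne0=Rh(q)$, a contradiction.

When $N=2$ we may thus replace $\mathcal H$ by $\mathcal M$ in (8), and use the second part of Lemma 1. With Section 3.1, we obtain the following dichotomy.

**Theorem 3.** *Consider noises whose pixels are independent, integrable and centred, with no condition on the variances.*

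1. *If $N=2$, there is a distance on the quotient for which $[t]$ is the unique Fréchet mean of $[t+\epsilon]$, for every template and every such noise.*
2. *If $N\ge3$, the two templates (13) give the same law in the quotient for two such noises with compactly supported densities. No estimator is consistent for both models.*

### 3.3 A Continuous Distance of Subquadratic Growth has a Bias

The distance (8) satisfies $d([y],[y+\lambda\delta_x])=O(\lambda^2)$, whereas $\rho$ grows linearly in $\lambda$. Let $N\ge3$, and let $d'$ be any distance on the quotient which is continuous for the quotient topology and satisfies
$$d'([y],[y+\lambda\delta_x])=o(\lambda^2)\quad\text{as }|\lambda|\to\infty,\quad\text{for all }y\text{ and }x.\tag{15}$$
Suppose that neither template of (13) has a bias for $d'$, for any white noise with a compactly supported density. We look for a contradiction. Put
$$f(y)=d'([t'],[y])^2-d'([t],[y])^2 .$$
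For all these noises we have
$$\mathbb Ef(t+\epsilon)\ \ge\ 0\ \ge\ \mathbb Ef(t'+\epsilon).\tag{16}$$
The function $f$ is continuous. The triangle inequality gives
$$|f(y)|\le d'([t],[t'])\,\big(d'([t],[y])+d'([t'],[y])\big),$$
so $f(y+\lambda\delta_x)=o(\lambda^2)$ for all $y$ and $x$.

**Extension to unequal variances.** First, (16) holds for white noises with finitely many values. To see this, add independent uniform variables on $[-\xi,\xi]$ to the pixels and let $\xi\to0$.

Next, let $\epsilon$ have independent centred pixels with finitely many values and arbitrary variances $\sigma_x^2$. Choose $\sigma>\max_x\sigma_x$ and numbers $M_x>\sigma$. Independently at each pixel, replace $\epsilon_x$ by $\pm M_x$, with a uniform sign, with probability
$$\theta_x=\frac{\sigma^2-\sigma_x^2}{M_x^2-\sigma_x^2}.$$
The result is a white noise of variance $\sigma^2$, so it satisfies (16). Let the $M_x$ tend to infinity one after the other. At each step the other pixels take finitely many fixed values, so the values $\pm M_x$ contribute $\theta_x\,o(M_x^2)\to0$ to the expectations. Hence (16) holds for $\epsilon$.

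**A minimum principle.** In (14), take the $\eta_x$ uniform on $\{0,\pm\frac13,\pm\frac23\}$. The expectations $\mathbb Ef(B+\eta)$ and $\mathbb Ef(B'+\eta)$ are equal. By (16), the first is non-negative and the second is non-positive, so both vanish.

The law $\nu_x$ of $B_x+\eta_x$ has mean $t_x$ and an atom at $t_x$. Let $\nu_x^0$ be the Dirac mass at $t_x$, and define
$$\psi(u)=\int f\ d\bigotimes_{x\in\mathbb T}\big((1-u_x)\nu_x+u_x\nu_x^0\big),\qquad u\in\mathbb R^{\mathbb T}.$$
The function $\psi$ is affine in each variable, and $\psi(0)=0$. Thanks to the atoms, each factor is a probability law with mean $t_x$ for small $u_x$ of either sign. By (16), $\psi\ge0$ on a small cube centred at $0$.

The average of $\psi$ over the vertices of this cube is $\psi(0)=0$, so $\psi$ vanishes at every vertex. Being affine in each variable, it vanishes identically. But
$$\psi(1,\dots,1)=f(t)=d'([t],[t'])^2>0 .$$
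This contradiction establishes our last result.

**Theorem 4.** *Let $N\ge3$, and let $d'$ be a continuous distance on the quotient which satisfies (15). Then for one of the two templates (13), and for some white noise with a compactly supported density, the orbit of the template is not a Fréchet mean for $d'$.*

This applies to every distance bounded by a multiple of $\rho$, to every bounded continuous distance, and to $\sqrt\rho$, whose Fréchet means are the Fréchet medians for $\rho$.

## 4 Example with two and three pixels

Take first $\mathbb T=\mathbb Z/2\mathbb Z$, the torus for which the bias is computed in [2]. The space $\mathcal H$ is spanned by $1$, $y_0$, $y_1$, $y_0y_1$ and $y_0^2-y_1^2$, and (8) becomes
$$d([y],[z])^2=2\,(y_0+y_1-z_0-z_1)^2+4\,(y_0y_1-z_0z_1)^2 .$$
The Fréchet mean for $\rho$ averages the smaller pixel and the larger pixel. The Fréchet mean for $d$ averages their sum and their product. It is the pair of roots of
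$$X^2-\mathbb E\big(Y(0)+Y(1)\big)X+\mathbb E\big(Y(0)Y(1)\big)=(X-t_0)(X-t_1).$$

Take next $\mathbb T=\mathbb Z/3\mathbb Z$. The invariants coming from $\mathcal M$ are symmetric. They give the three values of the template, but not their cyclic order. For distinct values, this order is given by the sign of
$$V(y)=R\big(y_0(y_1^2-y_2^2)\big)=(y_0-y_1)(y_1-y_2)(y_2-y_0).$$
For independent centred noise with variances $\sigma_x^2$, we find
$$\mathbb E\,V(Y)=V(t)+\sum_xt_x\,(\sigma_{x+1}^2-\sigma_{x+2}^2).$$
Squares are needed to tell the signal from its mirror image, and equal variances make the contributions of the noise to these squares cancel.

## Discussion

For translations and a white noise in the sense of (1), passing to the quotient does not lose the orbit of the template. The bias found in [2] comes from the distance $\rho$, and one other distance removes it for all templates and all such noises.

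The bias theorem of [2] extends to every finite group acting isometrically and effectively. Theorem 1 does not. Let the alternating group permute $n\ge4$ pixels, and let $t$ have distinct values in $[-\frac12,\frac12]$. Choose independent $Y_x\in\{-1,0,1\}$ with means $t_x$ and variance $\frac12$. Two pixels of $Y$ are always equal, so an odd permutation never changes the orbit of $Y$, although it changes the orbit of $t$. It would be interesting to know for which permutation groups Theorem 1 holds.

Independence cannot be weakened to absence of correlation. Let $n\ge3$ and $t=\delta_0-\frac1n$, so that $[t]\ne[-t]$. Let $\tau$ be uniform on $\mathbb T$. The vector $\tau\cdot t$ is centred, with covariance $\Sigma\preceq I/n$. Let $\eta$ be an independent centred Gaussian vector with covariance $I-\Sigma$. Then $t+(\eta-\tau\cdot t)$ and $-t+(\eta+\tau\cdot t)$ have the same law in the quotient, and both noises are centred with covariance $I$.

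Some questions remain. We can evaluate $d$ in polynomial time, but we have no such guarantee for minimising the empirical variance. We have not studied how the constant in (12) depends on $N$ and $D$, which matters for large images. Finally, for $N\ge3$ we have not classified the templates which become indistinguishable when the variances may differ.
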